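\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Where is information about a binary stimulus minimised?\\ Exact chamber volumes for two neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the joint laws of a binary stimulus $S$ with each of two neurons $X,Y$, having $a$ and $b$ states, and minimise $I(S:X,Y)$ over all noise correlations. Generic marginals fall into chambers according to the number $K$ of times the neurons exchange the lead as a decision threshold varies. The support graph of the minimisers has diameter $K+2$, and an interior minimiser exists exactly when $K=0$. For the uniform measure on shuffle distributions, Huang found the interior volume $2/3$ when $a=b=2$.

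For the same measure, we compute the volume of every chamber for all $a$ and $b$. After a binomial normalisation the volumes are integers, generated by explicit theta series. The series for $K=0$ is algebraic, and its antidiagonal sums are Tutte's numbers of bicubic planar maps. It also gives the exact probability that two independent uniform binary-input channels are Blackwell comparable. When $a,b\to\infty$ at comparable rates, we obtain the sharp asymptotics of the interior volume and a central limit theorem for $K$, centred at $\frac{\sqrt3}{\pi}\log(a+b)$.
\end{abstract}

\tableofcontents

\section{Introduction: how often is the minimum interior?}

Suppose two neurons $X$ and $Y$ have been recorded one at a time. We then know how each responds to a stimulus $S$, but not how their noise is correlated. The joint laws compatible with the recordings form a polytope $\Delta_P$, on which $I(S:X,Y)$ is convex. The minimum is the information that the recordings guarantee \cite{GSVT}, and it defines the BROJA decomposition into synergy, redundancy and unique information \cite{BROJA}. Is this minimum reached inside $\Delta_P$, or only once some joint responses are forbidden? What share of the marginals shows each behaviour?

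Rauh, Sch\"unemann and Jost \cite{RSJ} showed that, for binary $S$ and full support, an interior minimiser forces one of the unique informations to vanish. They estimated by simulation how often such a minimiser occurs. Huang \cite{Huang} proposed to cut the space of marginals into chambers along discriminants and to compute the volumes exactly. He carried this out when $S,X,Y$ are all binary and the conditional response laws are independent and uniform, and found that the interior case has volume $2/3$. Larger state spaces were left open, with a binary stimulus singled out as promising.

We complete this programme for a binary stimulus and two neurons with any numbers $a,b$ of states, under the same measure. The answer is governed by one rational function and one normalising factor,
\begin{equation}\label{WD}
W(k)=k+\frac{x}{k}+\frac{y}{k-1},\qquad
D_{a,b}=\frac{(a+b-1)!}{a!\,b!}\binom{a+b-2}{a-1}^{2}.
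\end{equation}
For generic marginals, an interior minimiser exists exactly when one neuron is a \emph{garbling} of the other, meaning that its response law can be simulated from the other's response without seeing $S$. Let $k_1,k_2$ be the two critical points of $W$ near $0$, for small $x,y$. We prove
\begin{equation}\label{headline}
\sum_{a,b\ge1}D_{a,b}\,\Prob(Y\text{ is a garbling of }X)\,x^ay^b
=x-\frac{\big(W(k_2)-W(k_1)\big)^2}{16}.
\end{equation}
Thus Huang's $2/3$ continues along $a=b$ as $31/60,\ 382/875,\dots$, and the sequence is asymptotic to $3\sqrt{6\pi}/(16\sqrt a)$. The chambers with boundary minimisers are given by the elliptic curve branched over the four critical values of $W$. This is Theorem \ref{main}, our main result.

Section \ref{sec:domain} locates the minimisers. It rests on the classical lattice property of the Blackwell order for a binary input \cite{Blackwell,BR}, and it refines \cite[Theorem 4.1]{RSJ}. Section \ref{sec:motion} turns chamber volumes into statistics of a randomly accelerated particle. Section \ref{sec:cubic} uniformises $W$, Section \ref{sec:volumes} computes the volumes, and Section \ref{sec:large} treats large state spaces.

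Some of the ideas have precedents. Cunden, Facchi, Florio and Gramegna \cite{CFFG} related ordinary majorisation of random vectors to integrated random walks, and Jain, Kwan and Michelen \cite{JKM} obtained a polynomial upper bound in that setting. The study of an integrated process through its successive zeros goes back to McKean \cite{McKean}. The decay exponent $1/2$ is known for bridges of the integrated simple random walk \cite{ADL}. Our use of Fourier modes in an elliptic coordinate follows Budd's treatment of winding lattice walks \cite{Budd}, where eigenvalues of the same form appear.

\section{Landscape for a binary stimulus}

\textbf{Set up and convention}: the stimulus takes the values $1,2$ with probabilities $P_1,P_2>0$. The neurons have disjoint state spaces $\mathfrak X,\mathfrak Y$ of sizes $a,b\ge1$, and $N=a+b\ge3$. The \emph{correlation domain} $\Delta_P$ is the set of laws $Q$ of $(S,X,Y)$ with $Q_{S,X}=P_{S,X}$ and $Q_{S,Y}=P_{S,Y}$. The marginals $P$ are identified with the \emph{shuffle distribution} $P(s)P(i|s)P(j|s)$.

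To each state $i$ of either neuron we attach the vector
\[
\big(P(i|1),P(i|2)\big)=m_i\,(1-t_i,t_i).
\]
We call $m_i$ its \emph{mass} and $t_i$ its \emph{preference}. Put
\[
\mu_X=\sum_{i\in\mathfrak X}m_i\delta_{t_i},\qquad h_\mu(t)=\int(t-r)_+\,\mu(dr),\qquad h_X=h_{\mu_X},
\]
and likewise for $Y$. Equivalently,
\begin{equation}\label{reward}
h_X(t)=\sum_{i\in\mathfrak X}\big(tP(i|1)-(1-t)P(i|2)\big)_+ .
\end{equation}
So $h_X(t)$ measures the value of $X$ to an observer who decides with threshold $t$. We say that $X$ \emph{leads} at $t$ if $\phi(t):=h_X(t)-h_Y(t)>0$.

We quote the Blackwell--Sherman--Stein theorem in the form we need. A \emph{splitting} of $\mu$ into $\mu'$ is a Markov kernel $\kappa$ such that $\mu\kappa=\mu'$ and $\kappa(t,\cdot)$ has mean $t$.

\begin{proposition}[\cite{Blackwell}]\label{BSS}
Let $\mu,\mu'$ be finitely supported measures on $[0,1]$ with equal mass and mean. There is a splitting of $\mu$ into $\mu'$ if and only if $h_\mu\le h_{\mu'}$. In particular, $Y$ is a garbling of $X$ if and only if $h_Y\le h_X$.
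\end{proposition}

\begin{example}
Let $a=b=2$. Then $Y$ is a garbling of $X$ exactly when its first vector lies in the parallelogram spanned by the two vectors of $X$. The area of this parallelogram is $|P(i|1)-P(i|2)|$, for either state $i$ of $X$. For independent uniform firing probabilities its mean is $1/3$. The two directions of garbling together give $2/3$.
\end{example}

\subsection{The minimising face of the correlation domain}\label{sec:domain}

\begin{definition}
The marginals $P$ are \textbf{generic} if all $P(i|s)$ are positive, the $N$ preferences are distinct, and $\phi$ vanishes at no preference other than the smallest and the largest.
\end{definition}

The excluded set lies in finitely many algebraic hypersurfaces, which are the discriminants of the problem. For generic $P$, the piecewise linear function $\phi$ vanishes outside the interval between the extreme preferences. Its zeros in that interval are
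\[
\tau_0<\tau_1<\dots<\tau_{K+1},
\]
and it changes sign at $\tau_1,\dots,\tau_K$. We call $K$ the \emph{crossing number}.

Each preference lies in exactly one interval $J_n=[\tau_n,\tau_{n+1}]$. Among the states with preference in $J_n$, let $L_n$ be those of the neuron that leads inside $J_n$, and let $F_n$ be those of the other neuron, the follower. The extreme states lie in $L_0$ and $L_K$. Every $F_n$ is nonempty, because $|\phi|$ must have a concave corner inside $J_n$.

Let $G_P$ be the bipartite graph on $\mathfrak X\cup\mathfrak Y$ in which $i$ and $j$ are joined if $Q^*(i,j)>0$ for some minimiser $Q^*$ of $I(S:X,Y)$ on $\Delta_P$.

\begin{theorem}\label{face}
Let $P$ be generic. Then $G_P$ consists of all edges between $L_n$ and $F_n$ $(0\le n\le K)$ and all edges between $F_n$ and $F_{n+1}$ $(0\le n<K)$. Its diameter is $K+2$. There is a minimiser in the relative interior of $\Delta_P$ if and only if $K=0$.
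\end{theorem}

\begin{proof}
For $Q\in\Delta_P$, the vectors $Q_{ij}=(Q(i,j|1),Q(i,j|2))$ define $\mu_Q$ and $h_Q$ as above. We have $I(Q)=\int f\,d\mu_Q$, where, with $(v_1,v_2)=(1-t,t)$,
\[
f(t)=\sum_sP_sv_s\log\frac{v_s}{P_1v_1+P_2v_2},\qquad
f''(t)=\frac{P_1P_2}{v_1v_2(P_1v_1+P_2v_2)}>0 .
\]
The convex function $h=\max(h_X,h_Y)$ equals $h_\mu$ for a measure $\mu$ with the same mass and mean as $\mu_X$. The atoms of $\mu$ are the points $\tau_n$ and the preferences of the states in $\bigcup L_n$. Subadditivity of the positive part in \eqref{reward} gives $h_Q\ge h$, and integration by parts gives
\[
I(Q)-\int f\,d\mu=\int_0^1(h_Q-h)f''\,dt .
\]
Take splittings $\kappa_X,\kappa_Y$ of $\mu_X,\mu_Y$ into $\mu$ and put
\begin{equation}\label{glue}
Q_{ij}=\sum_{r\in\operatorname{supp}\mu}\frac{m_i\kappa_X(t_i,r)\;m_j\kappa_Y(t_j,r)}{\mu(r)}\,(1-r,r).
\end{equation}
This $Q$ lies in $\Delta_P$, and $h_Q\le h$ by subadditivity. Hence the minimisers are exactly the $Q$ with $h_Q=h$.

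Let $Q$ be a minimiser, and let $Q_{ij}\neq0$ have preference $r$. At a point $t$ with $h_X(t)=h(t)$, subadditivity is an equality in row $i$, so $t$ cannot lie strictly between $r$ and $t_i$. Therefore $r=t_i$ if $i\in L_n$, and $r\in J_n$ if $i\in F_n$. The same holds for $j$. These conditions are compatible only for the listed edges.

To realise all the listed edges, choose a mean-preserving kernel $\kappa^0$ on the preferences of $X$ as follows. It fixes $t_i$ for $i\in L_n$, and it spreads $t_i$ over all atoms of $\mu$ in $J_n$, with positive weights, for $i\in F_n$. This is possible because both ends of $J_n$ are atoms. Put $\mu'=\mu_X\kappa^0$. The functions $h_{\mu'}-h_X$ and $h-h_X$ are piecewise linear, and the first vanishes wherever the second does. So for small $\epsilon>0$,
\[
\mu-\epsilon\mu'\ge0,\qquad h-\epsilon h_{\mu'}\ge(1-\epsilon)h_X .
\]
Proposition \ref{BSS} gives a splitting $\kappa^1$ of $(1-\epsilon)\mu_X$ into $\mu-\epsilon\mu'$. Take $\kappa_X=\epsilon\kappa^0+(1-\epsilon)\kappa^1$, and construct $\kappa_Y$ in the same way. Both coordinates of \eqref{glue} are then positive on every listed edge.

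If $K=0$, the graph is complete bipartite, its diameter is $2$, and the minimiser just constructed is strictly positive. If $K\ge1$, the largest distance is $K+2$, attained between $L_0$ and $L_K$. Some pair is then absent from every minimiser. Since the shuffle distribution is strictly positive, all minimisers lie on the boundary.
\end{proof}

\subsection{Shuffle distributions as a random motion}\label{sec:motion}

\noindent\textbf{Assumptions and conventions}:
\begin{enumerate}
\item From now on the four laws $P_{X|S=s}$, $P_{Y|S=s}$ are independent and uniform on their simplices. This is the uniform measure on shuffle distributions used in \cite{Huang}. The law of $S$ does not affect $K$.
\item A \emph{chamber} is the set of generic $P$ with a given crossing number and a given leader on $J_0$. We write $v_c(a,b)$ for the probability that $K=c$ and $X$ leads on $J_0$. Thus
\[
\Prob(K=c)=v_c(a,b)+v_c(b,a).
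\]
\item With $D_{a,b}$ as in \eqref{WD}, we put
\[
T_c(x,y)=\sum_{a,b\ge1,\ a+b\ge3}D_{a,b}\,v_c(a,b)\,x^ay^b .
\]
This converges near the origin, since $D_{a,b}\le8^N$. Outside the appendix, $x$ and $y$ are positive and sufficiently small.
\end{enumerate}

We read $t$ as time and $\phi(t)$ as the position of a particle. Let $V_t$ be a compound Poisson process with jump intensity
\[
\nu(dv)=|v|e^{-|v|/2}\,(x1_{v>0}+y1_{v<0})\,dv ,
\]
whose total mass is $4(x+y)$. Kill it at rate $1-4(x+y)$. Let $V_0$ have the unnormalised law $ve^{-v/2}dv$ on $v>0$. We write $\mathbf E$ for the resulting integral, of total mass $4$; all integrands are zero after killing.

Put $\Phi_t=\int_0^tV_s\,ds$, and now let $0=\tau_0<\tau_1<\cdots$ be the zeros of $\Phi$. Almost surely no zero is a jump time, and $V_{\tau_j}$ has sign $(-1)^j$. On the line $\Lambda=\{\re k=\frac12\}$ define
\[
M_j(k)=\mathbf E\,e^{-(k-1/2)V_{\tau_j}},\qquad\text{so that}\qquad M_0(k)=k^{-2}.
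\]
The function $M_j$ extends holomorphically to the left of $\Lambda$ for odd $j$, and to the right for even $j$. The law of $V_{\tau_j}$ is absolutely continuous, because $V_{\tau_j}$ is one of the countably many successive values of $V$, each of which has a density. Hence $M_j(k)\to0$ as $|k|\to\infty$ in its closed half-plane.

\begin{lemma}\label{reduction}
We have $T_c=x^2M_{c+1}(0)$ for even $c$, and $T_c=xy\,M_{c+1}(1)$ for odd $c$.
\end{lemma}

\begin{proof}
Consider $a$ vectors and $b$ vectors in $\R_{>0}^2$ with the same sum $(U_1,U_2)$, now arbitrary. Give this space the Lebesgue measure of any $N-1$ of the vectors; the choice does not matter. Rescaling the two axes reparametrises $\phi$ monotonically and multiplies it by a positive function, so it preserves the chambers. The integral of $e^{-U_1-U_2}$ over our chamber is therefore
\[
v_c(a,b)\iint\frac{(U_1U_2)^{N-2}e^{-U_1-U_2}}{(a-1)!^2\,(b-1)!^2}\,dU_1\,dU_2=v_c(a,b)\binom{N-2}{a-1}^2 .
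\]
In terms of masses and preferences, the area element is $m\,dm\,dt$ and $U_1+U_2=\frac12\sum m_i$. The constraints are $\sum\pm m_i=\sum\pm m_it_i=0$, with sign $+$ for $X$ and $-$ for $Y$.

If the preferences range over $(0,L)$ instead of $(0,1)$, the integral is multiplied by $L^{N-1}$. Integrate against $e^{-L}dL$ and divide by $a!\,b!$. The result is $D_{a,b}v_c(a,b)$, and the division allows us to order the preferences as $t_1<\dots<t_N$.

Eliminate the last vector. Integrate over $L>t_N$ and then over the common translation $t_1>0$. We find that $D_{a,b}v_c(a,b)$ is the sum, over sign patterns with $a$ plus signs and $b$ minus signs that start with $+$, of
\[
\int e^{-t_N}e^{-m_N/2}\;m_1e^{-m_1/2}dm_1\prod_{i=2}^{N-1}m_ie^{-m_i/2}\,dm_i\,dt_i .
\]
Here $t_1=0$. The domain is defined by requiring that $\sum_{i<N}\pm m_i(t-t_i)_+$ has its $(c+1)$st positive zero at some $t_N>t_{N-1}$, and $m_N$ is the absolute slope there. The last sign is $+$ for even $c$ and $-$ for odd $c$.

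The jump rate and the killing rate of $V$ add up to $1$. Thus $e^{-t_N}$ is exactly the weight for having no further jump and no killing before $t_N$. Multiply by $x^ay^b$ and sum. The intermediate states become the jumps of $V$, and the first and last states contribute $x^2$ or $xy$. What remains is $\mathbf E\,e^{-|V_{\tau_{c+1}}|/2}$, which is $M_{c+1}(0)$ or $M_{c+1}(1)$ respectively.
\end{proof}

For $F$ holomorphic near $\Lambda\cup\{\infty\}$ on the Riemann sphere, put
\[
\langle F,M_j\rangle=\lim_{L\to\infty}\frac1{2\pi i}\int_{1/2-iL}^{1/2+iL}\big(F(k)-F(\infty)\big)M_j(k)\,dk .
\]
The integrand is $o(1/|k|)$ in the half-plane of $M_j$. So the limit exists, and it can be computed by closing the contour in that half-plane. In particular, it vanishes if $F$ is holomorphic there.

\begin{lemma}\label{balance}
Let $F$ be holomorphic on $\{|w|\ge\frac18\}\cup\{\infty\}$ if $j$ is even, and on $\{|w-1|\ge\frac18\}\cup\{\infty\}$ if $j$ is odd. Then
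\[
\langle F\circ W,M_{j+1}\rangle=\langle F\circ W,M_j\rangle .
\]
\end{lemma}

\begin{proof}
Let $j$ be even, so that $\Phi\ge0$ between $\tau_j$ and $\tau_{j+1}$. For $\lambda>0$ and $k\in\Lambda$ put
\[
G_\lambda(k)=\mathbf E\int_{\tau_j}^{\tau_{j+1}}e^{-\Phi_t/\lambda-(k-1/2)V_t}\,dt .
\]
This is the Fourier transform of an absolutely continuous finite measure with a finite first moment. It is therefore $C^1$ on $\Lambda$ and tends to $0$ at infinity.

Before killing is imposed, $\Phi_t-tV_0$ is independent of $V_0$, and the density of $V_0$ is at most $1$. Consequently
\begin{equation}\label{Gbound}
|G_\lambda(k)|\le\int_0^\infty e^{-(1-4x-4y)t}\min(4,\lambda/t)\,dt=O(\sqrt\lambda).
\end{equation}

We have $\int e^{-(k-1/2)v}\nu(dv)=x/k^2+y/(1-k)^2=1-W'(k)$. So the generator of the killed process $(\Phi,V)$ multiplies $e^{-\Phi/\lambda-(k-1/2)V}$ by $-V/\lambda-W'(k)$. Dynkin's formula between $\tau_j$ and $\tau_{j+1}$ gives $M_{j+1}-M_j=G_\lambda'/\lambda-W'G_\lambda$, that is,
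\[
e^{-\lambda W}(M_{j+1}-M_j)=\lambda^{-1}\big(e^{-\lambda W}G_\lambda\big)' .
\]

Write $F(w)-F(\infty)=\sum_{m\ge0}f_mw^{-m-1}$. For $\re w\ge\frac38$ this equals $\int_0^\infty e^{-\lambda w}\hat F(\lambda)\,d\lambda$, where $\hat F(\lambda)=\sum f_m\lambda^m/m!=O(e^{\lambda/8})$. On $\Lambda$ we have $|W(k)-k|\le2(x+y)\le\frac18$. Hence
\[
\int_{1/2-iL}^{1/2+iL}\big(F\circ W-F(\infty)\big)(M_{j+1}-M_j)\,dk
=\int_0^\infty\frac{\hat F(\lambda)}{\lambda}\Big[e^{-\lambda W}G_\lambda\Big]_{1/2-iL}^{1/2+iL}d\lambda .
\]
By \eqref{Gbound}, the last integrand is $O(\lambda^{-1/2}e^{-\lambda/4})$ uniformly in $L$. It tends to $0$ for each $\lambda$, so dominated convergence proves the claim.

For odd $j$, replace $(V,\Phi,k,W,x,y)$ by $(-V,-\Phi,1-k,1-W,y,x)$. The argument did not use the sign of $V_0$.
\end{proof}

\subsection{Algebraic geometry of the cubic map}\label{sec:cubic}

Lemma \ref{balance} concerns holomorphy in the variable $W$, whereas $M_j$ is holomorphic in $k$. We now find a coordinate adapted to both.

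The map $W$ has degree $3$ and four critical points $k_1<0<k_2<k_3<1<k_4$, with $k_{1,2}\sim\mp\sqrt x$ and $k_{3,4}-1\sim\mp\sqrt y$. Its critical values $w_i=W(k_i)$ satisfy $w_1<w_2<w_3<w_4$. The first two are near $0$ and the last two are near $1$. We can factor
\begin{equation}\label{factor}
W'(k)=\frac{\prod_i(k-k_i)}{k^2(k-1)^2},\qquad W(k)-w_i=\frac{(k-k_i)^2(k-e_i)}{k(k-1)} .
\end{equation}
Comparing the poles at $0$ and $1$ gives $e_i=x/k_i^2$, $1-e_i=y/(1-k_i)^2$, $\prod k_i=-x$ and $\prod(1-k_i)=-y$. Hence
\[
0<e_4<e_3<\tfrac12<e_2<e_1<1,\qquad \prod e_i=x^2,\qquad\prod(1-e_i)=y^2 .
\]

Let $\Omega$ be the sphere slit along $[w_1,w_2]$ and $[w_3,w_4]$. Let $\Omega^*$ be the sphere slit along $[e_4,e_3]$ and $[e_2,e_1]$. On these domains take the branches $R(w)=\sqrt{\prod(w-w_i)}\sim w^2$ and $R^*(k)=\sqrt{\prod(k-e_i)}\sim k^2$. Define positive numbers $C,\alpha,\beta,\ell$ by
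\begin{equation}\label{periods}
\pi=C\int_{w_1}^{w_2}\frac{dw}{|R|},\quad
\alpha=C\int_{-\infty}^{w_1}\frac{dw}{R},\quad
\beta=C\int_{w_4}^{\infty}\frac{dw}{R},\quad \ell=\alpha+\beta ,
\end{equation}
and put
\[
\sigma(w)=\alpha+C\int_w^\infty\frac{dw}{R},\qquad\sigma^*(k)=\alpha+C\int_k^\infty\frac{dk}{R^*}.
\]
By the Schwarz--Christoffel formula, $\sigma$ maps $\Omega$ conformally onto the cylinder $\{0<\re\sigma<\ell\}/2\pi i\Z$. The slit $[w_1,w_2]$ corresponds to $\re\sigma=0$.

\begin{lemma}\label{isogeny}
\begin{enumerate}
\item On $\Lambda$ we have $\sigma^*=\sigma\circ W$.
\item The map $\sigma^*$ sends $\Omega^*$ conformally onto $\{-\ell<\re\sigma<2\ell\}/2\pi i\Z$, with $[e_4,e_3]$ corresponding to $\re\sigma=-\ell$. Its inverse extends to an elliptic function $k(\sigma)$ of order two, with periods $6\ell$ and $2\pi i$, which is even about $-\ell$ and about $2\ell$.
\item We have $\sigma^*(0)=-\alpha$, $\sigma^*(1)=2\ell-\alpha$, $\sigma^{*\prime}(0)=-C/x$ and $\sigma^{*\prime}(1)=-C/y$.
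\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{factor}, $R(W)^2=(W'R^*)^2$; this is Jacobi's cubic transformation. So $dW/R(W)=\pm dk/R^*$. On $\Lambda$ the sign is $+$, as one sees at infinity. This proves the first claim. The closed curves $\Lambda\cup\{\infty\}$ and $W(\Lambda)\cup\{\infty\}$ generate the homology of $\Omega^*$ and of $\Omega$, so $\sigma^*$ also has period $2\pi i$.

Let $k$ increase from $-\infty$ through $k_1$ and $0$ to $e_4$. Then $W$ runs from $-\infty$ to $w_1$, back to $-\infty$, and then from $+\infty$ to $w_4$. Meanwhile $\sigma^*$ starts at $\alpha$ and decreases by $\alpha$, $\alpha$ and $\beta$ in turn. Thus $\sigma^*(0)=-\alpha$ and $\sigma^*(e_4)=-\ell$. Coming from $+\infty$ gives $\sigma^*(1)=\alpha+2\beta=2\ell-\alpha$ and $\sigma^*(e_1)=2\ell$ in the same way. The second claim now follows from the Schwarz--Christoffel formula and reflection. Finally, $R^*(0)=x$ and $R^*(1)=y$.
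\end{proof}

For $q=AB$ write
\[
\vartheta(z)=\prod_{m\ge0}(1-zq^{3m})(1-z^{-1}q^{3m+3}),\qquad E=\prod_{m\ge1}(1-q^{3m}).
\]

\begin{lemma}\label{theta}
With $A=e^{-2\alpha}$ and $B=e^{-2\beta}$,
\begin{equation}\label{param}
x=A\,\frac{\vartheta(B)^3}{\vartheta(qB)^3},\qquad
y=B\,\frac{\vartheta(A)^3}{\vartheta(qA)^3},\qquad
C=\frac{\vartheta(A)\,\vartheta(B)\,\vartheta(q)}{E^2\,\vartheta(qA)\,\vartheta(qB)} .
\end{equation}
\end{lemma}

\begin{proof}
We use $\vartheta(q^3/z)=\vartheta(z)$, $\vartheta(1/z)=-\vartheta(z)/z$, and $\vartheta(z)\sim E^2(1-z)$ at $z=1$. In particular, $\vartheta(qA)=\vartheta(qB)$ and $\vartheta(q^2)=\vartheta(q)$.

The function $k(\sigma)$ has poles at $\alpha,\ 4\ell-\alpha$ and zeros at $-\alpha,\ 4\ell+\alpha$. In the variable $z=e^{\alpha-\sigma}$ it takes the value $1$ at $z=B$. Liouville's theorem gives
\[
k=\frac{\vartheta(B)}{\vartheta(qB)}\cdot\frac{\vartheta(Az)\,\vartheta(q^2/z)}{\vartheta(z)\,\vartheta(qB/z)} .
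\]
At $z=1$ we have $k\sim C/(\sigma-\alpha)\sim C/(1-z)$, which gives $C$. At $z=1/A$ we have $k\sim-(x/C)(1-Az)$, which gives $x$. The symmetry $k\mapsto1-k$ exchanges $(x,A)$ with $(y,B)$ and gives $y$.
\end{proof}

\subsection{Volumes of the chambers}\label{sec:volumes}

Each theta value in \eqref{param} is a power series in $A,B$ with integer coefficients and constant term $1$. So \eqref{param} defines $A$, $B$ and $C$ as elements of $\Z[[x,y]]$.

\begin{theorem}\label{main}
For a binary stimulus and the uniform measure on shuffle distributions, the chamber volumes are given by
\[
T_c=
\begin{cases}
\displaystyle C^2\sum_{n\ge1}\frac{n\,A^n(1-B^n)^2\,q^{n(c+2)/2}}{(1-q^{3n})(1+q^n)^{c+1}}, & c\text{ even},\\[3ex]
\displaystyle C^2\sum_{n\ge1}\frac{n\,(1-A^n)(1-B^n)\,q^{n(c+3)/2}}{(1-q^{3n})(1+q^n)^{c+1}}, & c\text{ odd},
\end{cases}
\]
where $q=AB$ and $A,B,C$ are defined by \eqref{param}. In particular, every $D_{a,b}\,v_c(a,b)$ is an integer.
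\end{theorem}

\begin{proof}
Fix $n\ge1$. For real $\eta$ put
\[
\psi_j(\eta)=\langle\cosh n(\sigma^*-\eta),M_j\rangle .
\]
This is a linear combination of $e^{n\eta}$ and $e^{-n\eta}$.

On the two sides of $[e_4,e_3]$, the function $\sigma^*+\ell$ takes opposite imaginary values modulo $2\pi i$. So $\cosh n(\sigma^*+\ell)$ extends holomorphically across that slit. Likewise $\cosh n(\sigma^*-2\ell)$ extends across $[e_2,e_1]$. Hence $\psi_j(-\ell)=0$ for odd $j$, and $\psi_j(2\ell)=0$ for even $j$. There are thus numbers $\lambda_{j,n}$ with
\begin{equation}\label{psi}
\psi_j(\eta)=
\begin{cases}
\lambda_{j,n}\sinh n(\eta+\ell),&j\text{ odd},\\
\lambda_{j,n}\sinh n(2\ell-\eta),&j\text{ even}.
\end{cases}
\end{equation}

For the same reason, $\cosh n(\sigma-\ell)$ is holomorphic off $[w_1,w_2]$, and $\cosh n\sigma$ is holomorphic off $[w_3,w_4]$. Lemmas \ref{balance} and \ref{isogeny} give $\psi_{j+1}(\ell)=\psi_j(\ell)$ for even $j$, and $\psi_{j+1}(0)=\psi_j(0)$ for odd $j$. In both cases $\lambda_{j+1,n}\sinh2n\ell=\lambda_{j,n}\sinh n\ell$.

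Since $M_0=k^{-2}$, the number $\psi_0(-\ell)$ is the derivative of $\cosh n(\sigma^*+\ell)$ at $k=0$, namely $-(C/x)\,n\sinh n\beta$. Therefore
\begin{equation}\label{lambda}
\lambda_{j,n}=-\frac Cx\cdot\frac{n\sinh n\beta}{\sinh3n\ell\;(2\cosh n\ell)^{j}} .
\end{equation}

It remains to recover $M_j$. Let $j$ be odd. The image under $k(\sigma)$ of the strip $|\re\sigma+\ell|<\ell$ is connected and contains $[e_4,e_3]$. It avoids $\Lambda\cup\{\infty\}$, where $0<\re\sigma^*<\ell$, so it lies to the left of $\Lambda$. On this strip, a primitive of $M_j$ becomes a $2\pi i$-periodic holomorphic function, even about $-\ell$. Expand it as $\sum_n\xi_n\cosh n(\sigma+\ell)$.

Now compute $\psi_j$ on a counterclockwise loop around $[e_4,e_3]$, along which $\sigma^*$ increases by $2\pi i$. This gives $\psi_j(\eta)=\frac12n\xi_n\sinh n(\eta+\ell)$, so $n\xi_n=2\lambda_{j,n}$. Differentiating the expansion at $k=0$, where $\sigma=-\alpha$, we get
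\[
M_j(0)=-\frac{2C}{x}\sum_{n\ge1}\lambda_{j,n}\sinh n\beta\qquad(j\text{ odd}).
\]
For even $j$, expand a primitive as $\sum_n\xi_n\cosh n(\sigma-2\ell)$ on $|\re\sigma-2\ell|<\ell$. Comparison with \eqref{psi} now gives $n\xi_n=-2\lambda_{j,n}$. At $k=1$, where $\sigma=2\ell-\alpha$, we get
\[
M_j(1)=-\frac{2C}{y}\sum_{n\ge1}\lambda_{j,n}\sinh n\alpha\qquad(j\text{ even}).
\]

By Lemma \ref{reduction} and \eqref{lambda},
\begin{equation}\label{hyperbolic}
T_c=2C^2\sum_{n\ge1}\frac{n\sinh n\beta}{\sinh3n\ell\;(2\cosh n\ell)^{c+1}}\times
\begin{cases}\sinh n\beta,&c\text{ even},\\ \sinh n\alpha,&c\text{ odd}.\end{cases}
\end{equation}
Substituting $A=e^{-2\alpha}$ and $B=e^{-2\beta}$ gives the stated formula for small positive $x,y$. As $x,y\to0$, \eqref{periods} shows that $C\to1$ and $A,B\to0$. By Lemma \ref{theta}, these $A,B$ are the values of the power series defined by \eqref{param}. So the formula is an identity of power series.
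\end{proof}

\begin{example}
For $a=b=3$ we have $D_{3,3}=120$. The coefficients of $x^3y^3$ in $T_0,\dots,T_3$ are $31,23,5,1$. So $G_P$ has diameter $2,3,4,5$ with probabilities $\frac{31}{60},\frac{23}{60},\frac5{60},\frac1{60}$.
\end{example}

For the interior chamber the theta functions can be removed. Write $(z)_m=z(z+1)\cdots(z+m-1)$, with $(z)_0=1$.

\begin{theorem}\label{interior}
Under the same assumptions, $T_0$ is algebraic:
\[
T_0+xy=x-\frac{(w_2-w_1)^2}{16}=x\,(2H-H^2),
\]
where
\[
H=\sum_{i\ge0,\ j\ge1}\frac{(i+\frac12)_{j-1}}{2(2i+1)\,j!}\binom{2i+2j-1}{2i}x^iy^j .
\]
The probability of an interior minimiser is $\big([x^ay^b]T_0+[x^by^a]T_0\big)/D_{a,b}$.
\end{theorem}

The term $xy$ accounts for $a=b=1$, so this is \eqref{headline}.

\begin{proof}
Put $\bar w=(w_1+w_2)/2$, $d=(w_2-w_1)^2/16$, and
\[
\zeta(w)=\tfrac12\Big(w-\bar w-\sqrt{(w-w_1)(w-w_2)}\Big).
\]
This function is holomorphic off $[w_1,w_2]$, vanishes at infinity, and satisfies $w=\bar w+\zeta+d/\zeta$. On $\Lambda$, \eqref{factor} gives
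\[
\sqrt{(W-w_1)(W-w_2)}=\frac{(k-k_1)(k-k_2)\sqrt{(k-e_1)(k-e_2)}}{k(k-1)},
\]
where the last root is holomorphic off $[e_2,e_1]$ and asymptotic to $k$. To the left of $\Lambda$, the right side has a single pole, at $0$, with residue $k_1k_2\sqrt{e_1e_2}=-x$. So $\zeta\circ W$ continues from $\Lambda$ to a meromorphic function $Z$ on that half-plane, whose only pole is
\[
Z(k)=x/k+z_0+z_1k+\cdots .
\]
The coefficient of $k$ in $W=\bar w+Z+d/Z$ gives $1-y=z_1+d/x$. Lemma \ref{balance} with $j=0$ and $F=\zeta$, evaluated by residues, gives $xM_1(0)=z_1$. Hence $T_0=x^2M_1(0)=x-xy-d$.

For the expansion put $\xi=\sqrt x$. Then $k_2$ solves $k=\xi\,(1-y(1-k)^{-2})^{-1/2}$, and $k_1$ is obtained by changing the sign of $\xi$. Since $k_2$ is critical, $\partial_yw_2=-1/(1-k_2)$. Also $w_2=2\xi$ at $y=0$. Lagrange inversion gives, for $n,j\ge1$,
\begin{align*}
[\xi^ny^j]\,w_2&=-\frac1{nj}\,[k^{n-1}y^{j-1}]\,(1-k)^{-2}\big(1-y(1-k)^{-2}\big)^{-n/2}\\
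&=-\frac{(n/2)_{j-1}}{n\,j!}\binom{n+2j-2}{n-1}.
\end{align*}
Taking the odd part in $\xi$ yields $w_2-w_1=4\sqrt x\,(1-H)$. The last assertion follows from Theorem \ref{face}.
\end{proof}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccccc}
$(a,b)$ & $(2,2)$ & $(3,2)$ & $(4,2)$ & $(3,3)$ & $(4,3)$ & $(5,3)$ & $(4,4)$\\ \hline
$D_{a,b}$ & 6 & 18 & 40 & 120 & 500 & 1575 & 3500\\
$[x^ay^b]T_0$ & 2 & 8 & 20 & 31 & 157 & 553 & 764\\
$[x^by^a]T_0$ & 2 & 3 & 4 & 31 & 85 & 190 & 764\\
$\Prob(K=0)$ & $\frac23$ & $\frac{11}{18}$ & $\frac35$ & $\frac{31}{60}$ & $\frac{121}{250}$ & $\frac{743}{1575}$ & $\frac{382}{875}$
\end{tabular}
\caption{The share of shuffle distributions with an interior minimiser.}
\end{table}

\begin{corollary}\label{tutte}
For $n\ge1$,
\[
\sum_{a+b=n+2}D_{a,b}\,v_0(a,b)=\frac{3\cdot2^{n-1}(2n)!}{n!\,(n+2)!}.
\]
These are the numbers $1,3,12,56,288,\dots$ of rooted bicubic planar maps with $2n$ vertices \cite{Tutte}.
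\end{corollary}

\begin{proof}
Put $y=x$ and $k=(1-s)/2$, so that $W=(1-s)/2+4xs/(1-s^2)$. The points $k_1,k_2$ correspond to the positive roots $s_1>s_2$ of $(1-s^2)^2=8x(1+s^2)$. With $\delta=\sqrt{1-8x}$,
\[
s_1s_2=\delta,\qquad(s_1-s_2)^2=(3+\delta)(1-\delta),\qquad(1-s_1^2)(1-s_2^2)=-16x .
\]
It follows that $w_2-w_1=(s_1-s_2)(3+\delta)/4$. Hence
\[
T_0(x,x)+x^2=x-\frac{(3+\delta)^3(1-\delta)}{256}=\frac{(1-8x)^{3/2}-1+12x+8x^2}{32}.
\]
The binomial theorem finishes the proof.
\end{proof}

\subsection{Large state spaces}\label{sec:large}

\begin{theorem}\label{asym}
Keep the assumptions of Theorem \ref{main}. Let $N=a+b\to\infty$, with $p=a/N$ in a fixed compact subset of $(0,1)$.
\begin{enumerate}
\item The probability of an interior minimiser satisfies
\[
\Prob(K=0)\sim\frac{\sqrt\pi}{2}\cdot\frac{(a^2+ab+b^2)^{3/2}}{\sqrt{ab}\,(a+b)^{5/2}} .
\]
\item There is a positive continuous function $\Psi$ such that, locally uniformly in $u\in(0,2)$,
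\[
\E\,u^K=\big(\Psi(u,p)+o(1)\big)\,N^{1-\frac3\pi\arccos(u/2)} .
\]
\item The variable $\big(K-\frac{\sqrt3}{\pi}\log N\big)/\sqrt{\log N}$ converges in law to a centred Gaussian of variance $\frac{4}{\sqrt3\,\pi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Interior minimisers therefore become rare, but slowly. The typical support is a staircase of blocks whose length is logarithmic in the number of states. The constant $\sqrt3/\pi$ is twice the rate at which integrated Brownian motion changes sign in logarithmic time \cite{McKean,PS}, as one would expect from the two ends of the interval of preferences.

\section{Open questions and discussion}

\noindent\textbf{What do the volumes count?}

Theorem \ref{main} suggests that the space of marginals, with states unlabelled, splits naturally into $D_{a,b}$ pieces of equal volume on which $K$ is constant. By Corollary \ref{tutte}, the pieces on which $X$ always leads might be indexed by bicubic maps. We have not constructed such a decomposition.

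\vspace{0.4cm}
\noindent\textbf{Other measures}

The simulations in \cite{RSJ} draw the full joint law of $(S,X,Y)$ uniformly. This induces a different measure on the marginals, and our volumes do not apply to it. Theorem \ref{face} still reduces the question to the zeros of $\phi$. What is lost is the translation invariance in $t$ used in Lemma \ref{reduction}.

\vspace{0.4cm}
\noindent\textbf{More stimuli and more neurons}

With three or more stimuli the Blackwell order is not a lattice \cite{BR}, so the proof of Theorem \ref{face} does not carry over. With a binary stimulus and more neurons, one is led to the upper envelope of several functions $h_X$. It would be interesting to know whether the resulting volumes are also integers after a simple normalisation.

\appendix
\section{Proof of Theorem \ref{asym}}\label{app}

Put $\bar p=1-p$ and $\mathcal T=\sum_{a,b}D_{a,b}\,\E[u^K]\,x^ay^b$ for $0\le u<2$. All estimates below are locally uniform in $p\in(0,1)$ and, when $u>0$, in $u\in(0,2)$. Sum \eqref{hyperbolic} against $u^c$ and add the terms with $X$ and $Y$ exchanged. With $\rho=\alpha/\ell$, this gives
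\begin{equation}\label{Tsum}
\mathcal T=\frac{C^2}{\ell}\sum_{n\ge1}g(n\ell),
\end{equation}
where
\[
g(\xi)=\frac{\xi}{\sinh3\xi}\sum_{\pm}\frac{\big(\sinh\rho\xi\pm\sinh(1-\rho)\xi\big)^2}{2\cosh\xi\mp u}.
\]

\subsection{Analytic continuation}

For complex $x,y$ with $xy\ne0$, the equations $W'=W''=0$ have a solution exactly on the curve
\[
\mathcal C=\{(r^3,(1-r)^3):r\in\mathbb C\}.
\]

\begin{lemma}\label{continue}
The function $\mathcal T$ continues analytically from small positive $(x,y)$ along every path that avoids $\mathcal C$ and $\{xy=0\}$.
\end{lemma}

\begin{proof}
Along such a path the four critical points stay distinct. So do the critical values, because a map of degree $3$ cannot have two critical points in one fibre. The integrals \eqref{periods} therefore continue, and $2\ell,\ 2\pi i$ remain a basis of the periods of $C\,dw/R$. In particular, $\re\ell$ stays positive. Since $w=\infty$ is not a branch point, $\alpha$ is never a half-period, that is, $\alpha\notin\ell\Z+\pi i\Z$.

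It is enough to continue $\mathcal T/C^2$ to all such pairs $(\alpha,\ell)$. For $\re\ell>0$ and $0\le u<2$, no denominator in \eqref{Tsum} vanishes. The $n$th summand of $\mathcal T/C^2$ is
\[
4n\,\frac{\cosh n\ell\,(\sinh^2n\alpha+\sinh^2n\beta)+u\sinh n\alpha\sinh n\beta}{\sinh3n\ell\,(4\cosh^2n\ell-u^2)},\qquad\beta=\ell-\alpha .
\]
Expand it in powers of $e^{-n\ell}$. On a given compact set of $(\alpha,\ell)$, a remainder of high enough order is uniformly summable in $n$. The finitely many other terms are constant multiples of $ne^{-2n(j\ell+\varepsilon\alpha)}$, with $j\ge1$ an integer and $\varepsilon\in\{0,\pm1\}$. Each sums to $\frac14\sinh^{-2}(j\ell+\varepsilon\alpha)$, which is holomorphic for $\alpha\notin\ell\Z+\pi i\Z$.
\end{proof}

We use the continuation along rays from the origin. Near $(p^3,\bar p^3)$ we take the coordinates
\[
(x,y)=(1-\epsilon)\,(r^3,(1-r)^3),
\]
with $r$ near $p$ and $\epsilon$ small, $\epsilon\notin(-\infty,0]$.

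\subsection{Extracting coefficients}

We use the transfer theorem of Flajolet and Odlyzko \cite{FO}. If a function is holomorphic and $O(|1-t|^z)$ on $\{|t|<1+\delta\}\setminus[1,\infty)$, its $N$th coefficient is $O(N^{-z-1})$, with uniform constants. Moreover, $[t^N](1-t)^z=N^{-z-1}\big(1/\Gamma(-z)+O(1/N)\big)$, locally uniformly in $z\in\mathbb C$. The passage to two variables is standard; compare \cite{BeRi}.

\begin{lemma}\label{transfer}
Suppose that
\[
\mathcal T=\mathcal H(r,\epsilon)+\int f(r,z)\,\epsilon^{z}\,\mathsf m(dz)+O(|\epsilon|^{\gamma_1}).
\]
Here $\mathcal H$ is holomorphic at $(p,0)$, $f$ is bounded and holomorphic in $r$, $\mathsf m$ is a finite complex measure with compact support in $\{\re z\ge\gamma_0\}$, and $\gamma_1\le\gamma_0+\frac12$. Then
\[
\E\,u^K=\frac{2\sqrt3\,\pi}{p\bar p}\int\frac{f(p,z)}{\Gamma(-z)}\,N^{1-z}\,\mathsf m(dz)+O(N^{1-\gamma_1}).
\]
\end{lemma}

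\begin{proof}
We start from
\[
p^{3a}\bar p^{3b}D_{a,b}\,\E\,u^K=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ia\omega}\,[t^N]\,\mathcal T(tp^3e^{i\omega},t\bar p^3)\,d\omega .
\]
The complex line in the integrand meets $\mathcal C$ at $t=(pe^{i(\omega+2\pi j)/3}+\bar p)^{-3}$, $j=0,\pm1$. These points have modulus greater than $1$ unless $\omega=j=0$. By Lemma \ref{continue}, the part of the integral away from $\omega=0$ is exponentially small.

For small $\omega$ put $\chi=(pe^{i\omega/3}+\bar p)^3$. Then $\epsilon=1-t\chi$, and $r=p+O(\omega)$ does not depend on $t$. The transfer theorem shows that the coefficient of $t^N$ is
\[
\chi^N\Big(\int\frac{f(r,z)}{\Gamma(-z)}\,N^{-z-1}\,\mathsf m(dz)+O(N^{-\gamma_1-1})\Big).
\]
We have $\chi^Ne^{-ia\omega}=\exp(-Np\bar p\,\omega^2/6+O(N|\omega|^3))$. Laplace's method replaces $r$ by $p$ and gives the factor $\sqrt{3/(2\pi Np\bar p)}$, with errors smaller by a factor $O(N^{-1/2})$. It remains to divide by
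\[
p^{3a}\bar p^{3b}D_{a,b}=\frac{(p\bar p)^2}{N\,(2\pi Np\bar p)^{3/2}}\big(1+O(1/N)\big),
\]
which follows from Stirling's formula.
\end{proof}

\subsection{The interior volume}

At $\epsilon=0$ the numerator of $W'$ is $(k-r)^2\big(k^2-2(1-r)k-r\big)$. Its simple roots $k_1,k_4$ satisfy $k_1k_4=-r$ and $(1-k_1)(1-k_4)=r-1$. Hence, at $\epsilon=0$,
\[
w_4-w_1=(k_4-k_1)\big(1+r^2+(1-r)^2\big)=4(1-r+r^2)^{3/2}.
\]
Near $k=r$ we have
\[
W'=\epsilon-(1-\epsilon)\Big(\frac{3(k-r)^2}{r(1-r)}+O(|k-r|^3)\Big).
\]
So $k_2,k_3$ are the values at $\mp\sqrt\epsilon$ of one holomorphic function. It follows that $w_1$, $w_4$, $w_2+w_3$ and $(w_3-w_2)^2$ are holomorphic in $(r,\epsilon)$, and that
\begin{equation}\label{gap}
w_3-w_2=\int_{k_2}^{k_3}W'\,dk=\frac43\sqrt{\frac{r(1-r)}3}\;\epsilon^{3/2}\big(1+O(\epsilon)\big).
\end{equation}

For $u=0$, Theorem \ref{interior} and its mirror image give
\[
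\mathcal T=x+y-2xy-\frac{(w_2-w_1)^2+(w_4-w_3)^2}{16}=\mathcal H+\frac{(w_4-w_1)(w_3-w_2)}{16},
\]
with $\mathcal H$ holomorphic. Apply Lemma \ref{transfer} with a point mass at $z=\frac32$ and $\gamma_1=2$. Since $\Gamma(-\frac32)=4\sqrt\pi/3$,
\[
\Prob(K=0)\sim\frac{\sqrt\pi}{2}\,\frac{(1-p\bar p)^{3/2}}{\sqrt{Np\bar p}} .
\]
This is the first claim.

\subsection{The crossing number}

Let $u=2\cos\theta$ with $0<\theta<\pi/2$, and put $\gamma=3\theta/\pi\in(0,\frac32)$. The paths that define $\alpha/C$ and $\beta/C$ avoid the colliding values $w_2,w_3$. So $C/\ell$ and $\rho$ are holomorphic in $(r,\epsilon)$. At $(p,0)$ we have $C/\ell>0$ and $0<\rho<1$.

By \eqref{periods}, $e^{-\pi^2/\ell}$ is Jacobi's nome for the squared modulus
\[
m=\frac{(w_3-w_2)(w_4-w_1)}{(w_3-w_1)(w_4-w_2)} .
\]
It is therefore a holomorphic function $m/16+O(m^2)$ of $m$ \cite[Chapter XXI]{WW}. By \eqref{gap},
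\begin{equation}\label{nome}
e^{-\pi^2/\ell}=(\varkappa(r)\,\epsilon)^{3/2}\big(1+O(\epsilon)\big),
\end{equation}
where $\varkappa$ is holomorphic and $\varkappa(p)>0$. In particular, $\arg(1/\ell)\to0$ as $\epsilon\to0$.

The function $g$ is even, vanishes at $0$, and decays exponentially along horizontal lines. For real parameters, Poisson summation turns \eqref{Tsum} into
\[
\mathcal T=\frac{C^2}{\ell^2}\Big(\frac12\int_{\R}g(\xi)\,d\xi+\int_{\R+i\delta}\frac{g(\xi)\,d\xi}{e^{-2\pi i\xi/\ell}-1}\Big)
\]
for small $\delta>0$. The first term is holomorphic in $(r,\epsilon)$.

All poles of $g$ are imaginary, and the only ones with $0<\im\xi\le\pi/2$ are $i\theta$ and $i\pi/3$. Deform the second contour into the wedge $\{i\pi/2+s+i|s|:s\in\R\}$ together with a thin counterclockwise loop around the segment joining these two poles. The resulting formula remains valid for complex $(r,\epsilon)$, by analytic continuation. Indeed, $g$ decays exponentially on the wedge, and there $|e^{2\pi i\xi/\ell}|\le|e^{-\pi^2/\ell}|$ once $|\arg(1/\ell)|\le\pi/4$. This also shows that the wedge contributes $O(|\epsilon|^{3/2})$.

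On the loop write $\xi=i\pi z/3$. Choose the loop so that $\re z\ge\gamma_0$, with $\gamma_0$ slightly below $\min(\gamma,1)$. Since $\gamma<\frac32$, we can arrange that
\[
\gamma_1:=\min(2\gamma_0,\gamma_0+\tfrac12)>\gamma .
\]
By \eqref{nome}, on the loop
\[
\frac1{e^{-2\pi i\xi/\ell}-1}=(\varkappa\epsilon)^z+O(|\epsilon|^{\gamma_1}).
\]
Setting $\epsilon=0$ in $C/\ell$ and $\rho$ causes a smaller error. Lemma \ref{transfer} now gives
\[
\E\,u^K=\frac{2\sqrt3\,\pi}{p\bar p}\,\frac{C^2}{\ell^2}\oint g(\xi)\,\frac{\varkappa^zN^{1-z}}{\Gamma(-z)}\,d\xi+O(N^{1-\gamma_1}),
\]
with $C/\ell$, $\rho$ and $\varkappa$ evaluated at $(p,0)$.

We have $\sinh3\xi=i\sin\pi z$ and $1/\Gamma(-z)=-\Gamma(1+z)\sin(\pi z)/\pi$, so the sines cancel. Only a simple pole at $\xi=i\theta$ remains, even when $\theta=\pi/3$. Its residue proves the second claim, with
\[
\Psi(u,p)=\frac{2\sqrt3\,\pi}{p\bar p}\,\frac{C^2}{\ell^2}\,\varkappa^{\gamma}\,\Gamma(1+\gamma)\,\frac{\theta}{\sin\theta}\,\big(\sin\rho\theta+\sin(1-\rho)\theta\big)^2>0 .
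\]

Taking $u=1$ shows that $\Psi(1,p)=1$. Finally,
\[
1-\frac3\pi\arccos\frac{e^s}{2}=\frac{\sqrt3}{\pi}\,s+\frac{2}{\sqrt3\,\pi}\,s^2+O(s^3).
\]
Put $u=e^{s/\sqrt{\log N}}$ in the second claim. For every real $s$, the moment generating function of $(K-\frac{\sqrt3}\pi\log N)/\sqrt{\log N}$ tends to $\exp\big(2s^2/(\sqrt3\,\pi)\big)$. This proves the third claim. \qed

\end{document}
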